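\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[hidelinks]{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\e}{\varepsilon}
\newcommand{\scal}[2]{\left\langle #1, #2 \right\rangle}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Hanner's inequality for characters and large exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that Hanner's inequality for many functions remains true when the independent random signs are replaced by any finite family of characters, provided that the exponent $p$ exceeds a threshold depending on the family. In particular, every finite set of frequencies has the Hardy--Littlewood majorant property with constant $1$ for all sufficiently large real $p$. For polynomials of degree $N \geq 2$, both conclusions hold when $p \geq 2N + C\log N$, which is optimal up to the logarithmic term.
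\end{abstract}

\maketitle

\begin{footnotesize}
\noindent {\em 2020 Mathematics Subject Classification.} Primary 26D15; Secondary 42A05, 46B20.

\noindent {\em Key words.} $L_p$ spaces, Hanner's inequality, majorant property, characters, Bessel functions.
\end{footnotesize}

\section{Introduction and the main results}

Hanner's inequality \cite{Ha} is the case $n=2$, $p \geq 2$ of the estimate
\begin{equation}\label{eq:main}
\E\left\|\sum_{k=1}^n \chi_k f_k\right\|_p^p \leq \E\left|\sum_{k=1}^n \chi_k \|f_k\|_p\right|^p, \qquad f_1, \dots, f_n \in L_p,
\end{equation}
with independent random signs $\chi_k$. Schechtman \cite{Sch} extended it to any number of real functions when $p \geq 3$. Jenkins and Tkocz \cite{JT} proved \eqref{eq:main} for all $n$ and $p \geq 2$ when the $\chi_k$ are independent Steinhaus variables, that is, uniform on the unit circle.

We ask whether independence is needed at all. Both of these sequences consist of characters, so let $\chi_1, \dots, \chi_n$ be \emph{arbitrary} characters of a compact abelian group $G$, viewed as random variables under the Haar measure. From now on $L_p$ is the \emph{complex} space $L_p[0,1]$. The first example to consider is $1, \xi, \dots, \xi^N$ for a single Steinhaus variable $\xi$. For $N = 1$ it gives the complex Hanner inequality for two functions.

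When $p$ is an even integer, \eqref{eq:main} follows by expanding and using H\"older's inequality. For other $p$ there is a well known obstruction. Taking $f_k = 2^{1/p}c_k$ on $[0,\frac12]$, extended so that $\|f_k\|_p = a_k$, we see that \eqref{eq:main} implies the \emph{strict majorant property}
\begin{equation}\label{eq:maj}
\E\left|\sum_{k=1}^n c_k\chi_k\right|^p \leq \E\left|\sum_{k=1}^n a_k\chi_k\right|^p \qquad \text{whenever } |c_k| \leq a_k \text{ for all } k.
\end{equation}
Hardy and Littlewood \cite{HL} noticed that this can fail on the circle for $p=3$, and Boas \cite{Bo} gave counterexamples for all non-even $p > 2$. The size of the failure as the number of frequencies grows is studied in \cite{Ba, GR, MS}. For three-term counterexamples with coefficients $\pm1$, see \cite{Kr, PYW}. Closest to our question is the work of Gressman, Guo, Pierce, Roos and Yung \cite{GGPRY}. They showed that a set of frequencies in $\Z^d$ satisfies \eqref{eq:maj} for all $p>0$ if and only if it is affinely independent, which amounts to the Steinhaus case. Thus on a torus any affine dependence destroys \eqref{eq:maj} on some interval of exponents.

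We show that all such failures are confined to a bounded range of $p$, even for the stronger inequality \eqref{eq:main}. Call the elements of
\[
\LL = \Big\{u \in \Z^n : \ \sum_k u_k = 0, \ \prod_k \chi_k^{u_k} = 1\Big\}
\]
\emph{relations}, and call $\|u\| = \sum_k |u_k|$ the \emph{length} of $u \in \Z^n$. Write $g \preceq u$ if each $g_k$ lies between $0$ and $u_k$ (inclusive). A relation $u \neq 0$ is \emph{primitive} if the only relations $g \preceq u$ are $0$ and $u$. There are finitely many primitive relations (they form the Graver basis of $\LL$, see \cite{Gr}). Let $D$ be the largest of their lengths, with $D = 0$ if $\LL = \{0\}$.

\begin{theorem}\label{thm:general}
There is a universal constant $C$ such that for any characters $\chi_1, \dots, \chi_n$ of a compact abelian group, inequalities \eqref{eq:main} and \eqref{eq:maj} hold for every real $p \geq D + Cn$.
\end{theorem}

For consecutive powers we have $D \leq 2N$, and the second term can be made logarithmic.

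\begin{theorem}\label{thm:poly}
There is a universal constant $C$ with the following property. Let $\xi$ be a Steinhaus variable, $N \geq 2$ and $p \geq 2N + C\log N$. Then for all $f_0, \dots, f_N$ in $L_p$,
\[
\E\left\|\sum_{k=0}^N \xi^k f_k\right\|_p^p \leq \E\left|\sum_{k=0}^N \xi^k \|f_k\|_p\right|^p.
\]
In particular, for such $p$, polynomials of degree at most $N$ satisfy \eqref{eq:maj}.
\end{theorem}

Boas's construction, recalled in Section \ref{sec:missing}, shows that both conclusions fail for every non-even $p < 2N-2$. So the critical exponent in degree $N$ is $2N + O(\log N)$. We have not found in the literature a proof that it is finite for general $N$, even for the scalar inequality \eqref{eq:maj}.

The next section contains the proofs. The last one records two consequences and the questions that remain open.

\section{Proofs}

\subsection{Overview}
As in \cite{Sch, JT}, we reduce \eqref{eq:main} to the sign of a Hessian, to which we must now add an inequality for the phases of the coefficients. We expand both in the Fourier coefficients of a power of a sum of \emph{independent} Steinhaus variables. The coefficients of order up to about $p$ are positive, because they are moments of sums of projections of random vectors uniform on higher dimensional spheres. The others can be negative. The positive terms may be arbitrarily small, so an absolute bound on the negative ones is of no use. Instead, we charge each long relation to a primitive one lying below it. This costs a factor exponential in the number of significant coefficients and gives Theorem \ref{thm:general}. For Theorem \ref{thm:poly} we show in addition that when many coefficients are significant, they can be used to shorten all relations.

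Throughout, $C$ denotes universal constants whose values may change. For $u \in \Z^n$ we put $|u| = (|u_1|, \dots, |u_n|)$. We use the multi-index notation $a^\nu$, $\nu!$, write $\Z_+ = \{0,1,\dots\}$, and denote the standard basis by $e_1, \dots, e_n$.

\subsection{Phases and the Hessian}
Let $F(c) = \E|\sum_k c_k\chi_k|^p$ for $c \in \C^n$. The Hessian computation in the next lemma is the one from \cite{Sch, JT}.

\begin{lemma}\label{lm:red}
Let $p \geq 2$. Inequality \eqref{eq:main} holds if for all $a \in (0,\infty)^n$ and $\theta, h \in \R^n$,
\begin{gather}
F(a_1e^{i\theta_1}, \dots, a_ne^{i\theta_n}) \leq F(a), \label{eq:M}\\
\sum_{k,l=1}^n (h_k-h_l)^2a_ka_l\,\partial_k\partial_lF(a) \geq 0. \label{eq:H}
\end{gather}
\end{lemma}
\begin{proof}
The function $\phi(x) = F(x_1^{1/p}, \dots, x_n^{1/p})$ is $1$-homogeneous, so $\sum_l x_l\partial_k\partial_l\phi = 0$. With $a_k = x_k^{1/p}$, this gives
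\[
\sum_{k,l} h_kh_lx_kx_l\,\partial_k\partial_l\phi(x) = -\frac{1}{2p^2}\sum_{k,l}(h_k-h_l)^2a_ka_l\,\partial_k\partial_lF(a) \leq 0.
\]
Thus $\phi$ is concave on $[0,\infty)^n$. By \eqref{eq:M}, the left hand side of \eqref{eq:main} is at most $\int_0^1\phi(|f_1|^p, \dots, |f_n|^p)$, and Jensen's inequality applies.
\end{proof}

We fix $a$, $\theta$ and $h$. After scaling $a$ and adding a constant to $h$, we may assume that for some index $o$,
\[
a_o = \max_k a_k = 1, \qquad h_o = 0.
\]
We set $A = \sum_k a_k \in [1,n]$ and $\delta(u) = |1-e^{i\scal{u}{\theta}}|$. Note that $\delta$ is even and subadditive.

\subsection{Fourier coefficients}
Let $\xi_1, \dots, \xi_n$ be independent Steinhaus variables. For $q>0$ and $u \in \Z^n$, define
\[
B_q(u) = \frac{2^{q+1}}{\Gamma(q+1)}\,\E\left[\Big(\sum_k a_k\re\xi_k\Big)_+^q\prod_k\xi_k^{-u_k}\right].
\]
This number is real and depends on $u$ only through $|u|$. Differentiation in $a_k$ and Euler's identity give, for $q>1$,
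\begin{equation}\label{eq:rec}
\partial_kB_q(u) = B_{q-1}(u+e_k) + B_{q-1}(u-e_k), \qquad qB_q(u) = \sum_k a_k\partial_kB_q(u).
\end{equation}
For $c \in \C$ we have
\begin{equation}\label{eq:rot}
\E(\re c\xi_1)_+^q = \frac{\Gamma(q+1)}{2^{q+1}\Gamma(q/2+1)^2}|c|^q.
\end{equation}
Rotating all the $\xi_k$ simultaneously, we deduce that the $u$-th Fourier coefficient of $|\sum_k a_k\xi_k|^q$ equals $\Gamma(q/2+1)^2B_q(u)$ if $\sum_k u_k = 0$, and vanishes otherwise.

For $\nu \in \Z_+^n$, let $S_\nu = \sum_k a_k\zeta_k$, where the $\zeta_k$ are independent and $\zeta_k$ is the first coordinate of a random vector uniform on the unit sphere of $\C^{\nu_k+1}$. The variable $S_\nu$ is rotationally invariant. By Poisson's integral for the Bessel functions $J_j$,
\begin{equation}\label{eq:psi}
\psi_\nu(s) := \E J_0(2s|S_\nu|) = \E e^{2is\re S_\nu} = \prod_k\frac{\nu_k!\,J_{\nu_k}(2a_ks)}{(a_ks)^{\nu_k}}.
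\end{equation}
In particular, $\E|S_\nu|^2 = \sum_k a_k^2/(\nu_k+1) \geq 1/(\|\nu\|+1)$. Bessel integrals are a standard tool for moments of such sums, see e.g. \cite{KK}. We need the following version.

\begin{lemma}\label{lm:coef}
Let $q>0$, $u \in \Z^n$, $\nu = |u|$ and $\beta = (q-\|u\|)/2$. Then
\begin{align}
B_q(u) &= \frac{a^\nu}{\nu!}\,\frac{\E|S_\nu|^{2\beta}}{\Gamma(\beta+1)^2} &&\text{if } \beta>-1, \label{eq:pos}\\
B_q(u) &= -\frac{2\sin\pi\beta}{\pi}\int_0^\infty\prod_kJ_{\nu_k}(2a_ks)\frac{\dd s}{s^{q+1}} &&\text{if } \beta<0. \label{eq:bessel}
\end{align}
\end{lemma}
\begin{proof}
Rodrigues' formula for the Chebyshev polynomials and integration by parts give Jacobi's identity
\[
\E\big[f(\re\xi_k)\xi_k^{-u_k}\big] = \frac{1}{2^{\nu_k}\nu_k!}\E f^{(\nu_k)}(\re\zeta_k), \qquad f \in C^{\nu_k}[-1,1].
\]
When $\beta>0$, we apply it in each variable and then use \eqref{eq:rot} with exponent $2\beta$. The result is \eqref{eq:pos}.

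Now let $-1<\beta<0$. We have
\[
|c|^{2\beta} = \frac{1}{\Gamma(-\beta)}\int_0^\infty e^{-t|c|^2}t^{-\beta-1}\dd t, \qquad \E e^{-t|S_\nu|^2} = \int_0^\infty\psi_\nu(s)e^{-s^2/t}\,\frac{2s}{t}\,\dd s.
\]
Since $\psi_\nu(s) = O(s^{-\|u\|})$ and $q>0$, Fubini's theorem yields
\[
\E|S_\nu|^{2\beta} = \frac{2\Gamma(\beta+1)}{\Gamma(-\beta)}\int_0^\infty\psi_\nu(s)s^{-2\beta-1}\dd s < \infty.
\]
By the reflection formula, the right hand sides of \eqref{eq:pos} and \eqref{eq:bessel} agree in this range. As functions of $q$, the first is analytic for $\re q>\max\{0,\|u\|-2\}$, the second for $0<\re q<\|u\|$, and $B_q(u)$ for $\re q>0$. Analytic continuation finishes the proof.
\end{proof}

For $u = e_k-e_l$, formula \eqref{eq:pos} recovers the positivity on which the complex case of \cite{JT} rests. Put
\[
\lambda_j(x) = \min\Big\{1,\frac{x^j}{j!}\Big\}, \qquad \Pi_u(s) = \prod_k\lambda_{|u_k|}(a_ks).
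\]
Since $|J_j(2x)| \leq \lambda_j(x)$ for $x \geq 0$, Lemma \ref{lm:coef} shows that
\begin{equation}\label{eq:dich}
B_q(u)>0 \ \text{ if } \|u\|<q+2, \qquad |B_q(u)| \leq \int_0^\infty\Pi_u(s)\frac{\dd s}{s^{q+1}} \ \text{ if } \|u\| \geq q+2.
\end{equation}
The sequence $x^j/j!$ is log-concave and starts at $1$, so $\lambda_j(x)$ is nonincreasing in $j$. Hence
\begin{equation}\label{eq:lam1}
\lambda_{i+j}(x) \leq \frac{x^i}{i!}\min\Big\{1,\frac{i!\,x^j}{(i+j)!}\Big\} \leq x^i\lambda_j(x).
\end{equation}
For $j \geq 1$ we also have
\begin{equation}\label{eq:lam2}
x\lambda_{j-1}(x) \leq (j+x)\lambda_j(x), \qquad j\lambda_j(x) \leq ex\lambda_{j-1}(x),
\end{equation}
where the second bound uses $\lambda_j(x) \leq (x^j/j!)^{1/j} \leq ex/j$.

\begin{lemma}\label{lm:total}
Let $p \geq 2n$, $Q \geq 0$, $s>0$ and $x = As/p$. Then
\[
\sum_{j \in \Z_+^n,\ \|j\| \geq Q}(1+\|j\|)^2\,\Pi_j(s) \leq Cp^2e^p\cdot\begin{cases}x^Q, & x \leq 1,\\ x^{n+2}, & x \geq 1.\end{cases}
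\]
\end{lemma}
\begin{proof}
By the multinomial theorem, the sum is at most $\sum_{i \geq Q}(1+i)^2(px)^i/i!$. This settles the case $x \leq 1$.

Next, $\sum_{i \geq 0}\lambda_i(y) \leq 1+ey$ for $y \geq 0$. Indeed, for $y \leq 1$ the sum is at most $e^y \leq 1+ey$. For $y>1$ and $i \geq 1$ we use $y^i/i! \leq e^{-1}(ey/i)^i \leq e^{ey-1-i}$ and $\int_0^\infty\min\{1,e^{ey-1-t}\}\dd t = ey$. For $x \geq 1$, the AM-GM inequality therefore gives
\[
\sum_{j \in \Z_+^n}\Pi_j(s) \leq (1+epx/n)^n \leq x^ne^p,
\]
because $1+ey \leq e^y$ for $y \geq 2$. Finally, $j_k\Pi_j(s) \leq ea_ks\,\Pi_{j-e_k}(s)$ by \eqref{eq:lam2}. So inserting the weight $\|j\|$ or $\|j\|(\|j\|-1)$ multiplies the last sum by at most $epx$ or $(epx)^2$, respectively.
\end{proof}

\subsection{Main terms and remainders}
Assume from now on that $p \geq 2n+5$, as we may in both theorems. By \eqref{eq:dich} and Lemma \ref{lm:total}, the series $\sum_{u \in \Z^n}|B_q(u)|$ converges for $q \in \{p-2,p-1,p\}$. The convergence is locally uniform in $a$, since $\Pi_u$ is monotone in $a$. We substitute $\xi_k = e^{i\theta_k}\chi_k$ in the Fourier series of $|\sum_k a_k\xi_k|^p$ and integrate over $G$. Using also \eqref{eq:rec} and $\LL = -\LL$, we get
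\begin{align*}
F(a)-F(a_1e^{i\theta_1}, \dots, a_ne^{i\theta_n}) &= \tfrac12\Gamma(p/2+1)^2\sum_{u \in \LL}\delta(u)^2B_p(u),\\
\partial_k\partial_lF(a) &= 2\Gamma(p/2+1)^2\sum_{w \in \LL+e_k}\ \sum_{v = w\pm e_l}B_{p-2}(v).
\end{align*}
We split these sums according to \eqref{eq:dich}. For the first one, let
\[
P_0 = \sum_{u \in \LL,\ \|u\|<p+2}\delta(u)^2B_p(u), \qquad R_0(s) = s^{-p-1}\sum_{u \in \LL,\ \|u\| \geq p+2}\delta(u)^2\,\Pi_u(s).
\]
For the second one and $1 \leq k \leq n$, let
\begin{align*}
P_k &= \sum_l(h_k-h_l)^2\sum_{w \in \LL+e_k}\ \sum_{v = w\pm e_l,\ \|v\|<p}a_lB_{p-2}(v),\\
R_k(s) &= s^{-p}\sum_{l:\ |h_l| \leq |h_k|}(h_k-h_l)^2\sum_{w \in \LL+e_k}\ \sum_{v = w\pm e_l,\ \|v\| \geq p}a_ls\,\Pi_v(s).
\end{align*}
All the terms here are nonnegative. The part of $\partial_k\partial_lF$ with $\|v\| \geq p$ is symmetric in $k$ and $l$, because up to a constant it is a sum over the four cosets $\LL\pm e_k\pm e_l$. Hence the left hand side of \eqref{eq:H} is at least $2\Gamma(p/2+1)^2\sum_ka_k(P_k-2\int_0^\infty R_k)$. Both \eqref{eq:M} and \eqref{eq:H} will thus follow from
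\begin{equation}\label{eq:goal}
\int_0^\infty R_k(s)\,\dd s \leq \frac12P_k, \qquad k = 0, 1, \dots, n.
\end{equation}

We record one observation about $R_k$ for $k \geq 1$. Fix $l$, and for a pair $(w,v)$ occurring in $R_k$ let $z$ be the longer of the two vectors. By \eqref{eq:lam2},
\begin{equation}\label{eq:z}
z \succeq w, \qquad \|z\| \geq p, \qquad a_ls\,\Pi_v(s) \leq (|z_l|+a_ls)\,\Pi_z(s).
\end{equation}
Each $z$ comes from at most two pairs.

\subsection{Few large coefficients}
In this subsection, $I \subset \{1, \dots, n\}$ has $m \geq 1$ elements and $s_*$ satisfies
\begin{equation}\label{eq:few}
p^2 \leq s_* \leq \infty, \qquad \sum_{k \notin I}a_k \leq 1/s_*.
\end{equation}
The following estimate is the key step. It bounds all the long vectors above $g$ by the single coefficient $B_q(g)$, with a factor independent of $a$ and of the length of $g$.

\begin{lemma}\label{lm:key}
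Let $g \in \Z^n$ and $q = \|g\|+2\beta \leq p$, where $\beta \geq m+4$. Put $\tau^2 = \E|S_{|g|}|^2$. Under \eqref{eq:few},
\[
\int_0^{s_*}\sum_{z \succeq g,\ \|z\| \geq q+1}\big(1+\|z-g\|+\tau s\big)^2\,\Pi_z(s)\frac{\dd s}{s^{q+1}} \leq C^me^{-\beta/6}B_q(g).
\]
\end{lemma}
\begin{proof}
Let $\gamma = |g|$ and $\mu_t = \E|S_\gamma|^{2t}$. Expanding \eqref{eq:psi} in a power series, we obtain
\begin{equation}\label{eq:gen}
\sum_{i \geq 0}\frac{\mu_i}{i!}\frac{y^i}{i!} = \prod_k\sum_{i \geq 0}\frac{\gamma_k!\,a_k^{2i}}{(\gamma_k+i)!}\frac{y^i}{i!}.
\end{equation}
Walkup's theorem \cite{W} says that the binomial convolution of positive log-concave sequences is log-concave. So $(\mu_i/i!)_{i \geq 0}$ is log-concave (this use of the theorem is due to Nayar and Oleszkiewicz \cite{NO}). Let $\beta_0 = \lfloor\beta\rfloor$ and let $K\rho^i$ be the geometric sequence which agrees with $\mu_i/i!$ at $i = \beta_0-1$ and $i = \beta_0$. Then $\mu_i \leq K\rho^ii!$ for all integers $i \geq 0$, and in particular $K \geq 1$. On the other hand, $t \mapsto \mu_t$ is log-convex and $\mu_{\beta_0}/\mu_{\beta_0-1} = \beta_0\rho$. Therefore
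\[
\tau^2 \leq \beta_0\rho, \qquad \mu_\beta \geq \mu_{\beta_0}(\beta_0\rho)^{\beta-\beta_0} \geq \tfrac12K\rho^\beta\,\Gamma(\beta+1),
\]
and \eqref{eq:pos} gives
\begin{equation}\label{eq:Blow}
B_q(g) \geq \frac{a^\gamma}{\gamma!}\,\frac{K\rho^\beta}{2\Gamma(\beta+1)}.
\end{equation}

Set $s_0 = \sqrt{2\beta/\rho}$ and $s = xs_0$. We have $\tau s_0 \leq 2\beta$ and $\tau^2 \geq 1/q$, so $s_0 \leq q^2 \leq s_*$. For $z \succeq g$, write $j = |z-g| = |z|-\gamma$, $\sigma = \sum_{k \in I}j_k$ and $\sigma' = \sum_{k \notin I}j_k$. Since $\gamma_k!/(\gamma_k+j_k)! \leq 1/j_k!$, keeping one term in the coefficient of $y^\sigma$ in \eqref{eq:gen} shows that
\[
\prod_{k \in I}\left(\frac{\gamma_k!\,a_k^{j_k}}{(\gamma_k+j_k)!}\right)^2 \leq \frac{\mu_\sigma}{\sigma!^2} \leq \frac{K\rho^\sigma}{\sigma!}.
\]
By \eqref{eq:lam1} and $K \geq 1$, it follows that
\[
\Pi_z(s) \leq K\frac{a^\gamma}{\gamma!}s^{\|g\|}\min\left\{1,\frac{(2\beta x^2)^\sigma}{\sigma!}\right\}^{1/2}\prod_{k \notin I}\frac{(a_ks)^{j_k}}{j_k!}.
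\]
We use the inequality $(2y)^\sigma/\sigma! \leq (2/3)^\sigma e^{3y}$, and for $x \geq 1$ also $\min\{1,Y\} \leq Y^{1/x^2}$. They give
\[
\min\left\{1,\frac{(2\beta x^2)^\sigma}{\sigma!}\right\}^{1/2} \leq e^{3\beta/2}\cdot\begin{cases}x^\sigma(2/3)^{\sigma/2}, & x \leq 1,\\ (2/3)^{\sigma/(2x^2)}, & x \geq 1.\end{cases}
\]

Now we sum over $z-g \in \Z^n$, bounding the weight by $(1+\sigma)^24^{\sigma'}(1+2\beta x)^2$. For $x \geq 1$ and $s \leq s_*$, the coordinates outside $I$, signs included, contribute at most $\exp(8s\sum_{k \notin I}a_k) \leq e^8$. The coordinates in $I$ contribute
\[
\sum_{v \in \Z^m}(1+\|v\|)^2(2/3)^{\|v\|/(2x^2)} \leq C^mx^{2m+4}.
\]
For $x \leq 1$ we first extract the factor $x^{\sigma+\sigma'} \leq x^{2\beta+1}$ and then use the same bounds at $s = s_0$. Thus the sum in the lemma is at most
\[
C^m\beta^2e^{3\beta/2}K\frac{a^\gamma}{\gamma!}s^{\|g\|}\min\{x^{2\beta+1},x^{2m+6}\}.
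\]
Since $2\beta \geq 2m+8$, its integral against $s^{-q-1}\dd s$ is at most $C^m\beta^2e^{3\beta/2}K\frac{a^\gamma}{\gamma!}s_0^{-2\beta}$. By \eqref{eq:Blow} and Stirling's formula, this is at most $C^m\beta^{5/2}(\sqrt e/2)^\beta B_q(g)$. It remains to note that $\sqrt e/2<e^{-1/6}$.
\end{proof}

\begin{lemma}\label{lm:few}
If \eqref{eq:few} holds and $p \geq D+C(m+\log n)$, then $\int_0^{s_*}R_k \leq \frac14P_k$ for $k = 0, 1, \dots, n$.
\end{lemma}
\begin{proof}
We shall apply Lemma \ref{lm:key} with $2\beta \geq p-D-2$. If the constant in our assumption is large enough, then $\beta \geq m+4$ and the factor $C^me^{-\beta/6}$ is at most $\eta = 1/(40n^2)$.

\emph{Case $k = 0$.} By induction on the length, every relation $u \neq 0$ is a sum of primitive relations which are all $\preceq u$. Let $g$ be a summand with the largest $\delta$. There are at most $1+\|u-g\|$ summands, so $\delta(u) \leq (1+\|u-g\|)\delta(g)$. Lemma \ref{lm:key} with $q = p$ gives
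\[
\int_0^{s_*}R_0 \leq \eta\sum_{g \text{ primitive}}\delta(g)^2B_p(g) \leq \eta P_0.
\]

\emph{Case $k \geq 1$.} Let $q = p-1$ and $\mathcal G = \{g \in \LL+e_k : \|g\| \leq D+1\}$. Every $w \in \LL+e_k$ satisfies $w \succeq g$ for some $g \in \mathcal G$. Indeed, if $w_k \geq 1$, take $g = e_k$. Otherwise there is a primitive $g' \preceq w-e_k$ with $g'_k<0$, and we take $g = g'+e_k$.

For $z \succeq g$ and $\tau$ as in Lemma \ref{lm:key}, the bound $a_l^2 \leq (|g_l|+1)\tau^2$ gives
\[
|z_l|+a_ls \leq (|g_l|+1)(1+\|z-g\|+\tau s).
\]
Moreover, $(h_k-h_l)^2 \leq 4h_k^2$ for each $l$ occurring in $R_k$. By \eqref{eq:z} and Lemma \ref{lm:key},
\[
\int_0^{s_*}R_k \leq 2\eta\sum_{g \in \mathcal G}\Big(\sum_l(h_k-h_l)^2|g_l|+4nh_k^2\Big)B_q(g).
\]
On the other hand, \eqref{eq:rec} shows that $P_k \geq \sum_{g \in \mathcal G}\sum_l(h_k-h_l)^2a_l\partial_lB_q(g)$. We claim that
\[
a_l\partial_lB_q(g) \geq |g_l|B_q(g), \qquad a_o\partial_oB_q(g) \geq B_q(g)/n.
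\]
Since $h_o = 0$, this yields $\int_0^{s_*}R_k \leq 2\eta(1+4n^2)P_k \leq P_k/4$.

To prove the claim, write the moment in \eqref{eq:pos} as $\E f(a_1|\zeta_1|, \dots, a_n|\zeta_n|)$, where $f(y) = \E|\sum_l y_l\xi_l|^{2\beta}$. The function $f$ is convex and even in each variable, so $\partial_lf \geq 0$ on $[0,\infty)^n$. This gives the first inequality, and also the second one if $g_o \neq 0$. If $g_o = 0$, then $y_o = a_o|\zeta_o| = 1$ is the largest argument of $f$. As $f$ is convex and permutation invariant, $\partial_of \geq \partial_lf$ at such a point. Hence $y_o\partial_of \geq \frac1n\sum_ly_l\partial_lf = \frac{2\beta}{n}f$, which suffices.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}
Lemma \ref{lm:few} with $I = \{1, \dots, n\}$ and $s_* = \infty$ gives \eqref{eq:goal} for $p \geq D+Cn$. Lemma \ref{lm:red} then gives \eqref{eq:main}, and \eqref{eq:maj} follows.\hfill$\square$

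\subsection{Relations among consecutive powers}
For the rest of this section, $n = N+1$ and $\chi_k = \xi^k$, $1 \leq k \leq n$ (shifting the exponents changes nothing). Thus $\LL = \{u : \sum_k u_k = \sum_k ku_k = 0\}$. The first lemma is due to Diaconis, Graham and Sturmfels \cite{DGS}. We include its short proof.

\begin{lemma}\label{lm:DGS}
We have $D \leq 2N$.
\end{lemma}
\begin{proof}
Write a primitive relation of length $2t$ as $\sum_{i=1}^t(e_{k_i}-e_{l_i})$ with $(k_i)$ and $(l_i)$ nondecreasing. The numbers $x_i = k_i-l_i$ are nonzero and add up to $0$. Let $X$ be the largest of them and $-Y$ the smallest. In $x_i-x_j = (k_i-k_j)+(l_j-l_i)$ one bracket is nonpositive, so $X+Y \leq N$. Reorder the $x_i$ by choosing a positive term whenever the current partial sum is at most $0$, and a negative one otherwise. All partial sums then lie in $(-Y,X]$. By primitivity, the sums of the first $0, 1, \dots, t-1$ terms are distinct, so $t \leq N$.
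\end{proof}

Much shorter relations suffice if we drop the order constraint on a set of $m$ coordinates.

\begin{lemma}\label{lm:short}
Let $I \subset \{1, \dots, n\}$ have $m \geq 2$ elements. Every $u \in \LL$ is a sum of at most $\|u\|$ relations $g$ such that $\|g\| \leq 30N/(m-1)$ and $g \preceq u$ on the coordinates outside $I$.
\end{lemma}
\begin{proof}
Put $H = N/(m-1)$, $k_0 = \min I$, $\Delta = \max I-k_0$ and $d = \gcd(I-k_0)$. Then $(m-1)d \leq \Delta \leq N$. Consider the Cayley graph of $d\Z/\Delta\Z$ with generators $\pm(k-k_0)$, $k \in I$. It is connected, it has at most $N$ vertices, and its closed neighbourhoods have at least $m-1$ elements. The closed neighbourhoods of every third vertex on a geodesic are disjoint, so the diameter is at most $3H$.

Consequently, each $y \in d\Z$ with $|y| \leq dN$ is a sum of at most $3H$ generators and a multiple $t\Delta$, where $|t| \leq dN/\Delta+3H \leq 4H$. So there is $\omega(y) \in \Z^n$, supported on $I$, with
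\[
\sum_k\omega(y)_k = 0, \qquad \sum_kk\,\omega(y)_k = y, \qquad \|\omega(y)\| \leq 14H.
\]
We take $\omega(0) = 0$.

Write $u = \sum_ku_k(e_k-e_{k_0})$ as a sum of $\|u\|$ terms $\pm(e_k-e_{k_0})$, and give such a term the value $\pm(k-k_0)$. The values add up to $0$, and among any $d$ integers there is a nonempty subfamily with sum divisible by $d$. We can therefore group the terms into blocks of at most $d$ terms, each with total value in $d\Z\cap[-dN,dN]$. Order the blocks so that the partial sums $y_i$ of their values stay in $[-dN,dN]$, and let $v_i$ be the vector sum of the $i$-th block. The vectors $\omega(y_{i-1})+v_i-\omega(y_i)$ are relations with sum $u$. They have length at most $28H+2d \leq 30H$ and agree with $v_i$ outside $I$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:poly}}
Let $M$ be a large universal constant, to be chosen at the end, and put
\[
m = \lceil M\log N\rceil+1, \qquad r = \lceil 30N/(m-1)\rceil.
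\]
The constants in the factors $N^{\pm Cr}$ below do not depend on $M$. By Theorem \ref{thm:general} and Lemma \ref{lm:DGS}, we may assume that $N$ is large and $p \leq N^2$. In particular, $m \leq n$ and $2r<n$.

Let $I$ be the set of indices of the $m$ largest $a_k$, and $b = \min_{k \in I}a_k$. Put $s_* = 1/(nb)$ if this number is at least $p^2$, and $s_* = 0$ otherwise. In the first case \eqref{eq:few} holds. So in either case Lemmas \ref{lm:few} and \ref{lm:DGS} give $\int_0^{s_*}R_k \leq P_k/4$, provided that the constant in Theorem \ref{thm:poly} is large in terms of $M$. Also,
\begin{equation}\label{eq:b}
1/b \leq n\max\{p^2,s\} \qquad \text{for } s \geq s_*.
\end{equation}
Define
\begin{align*}
\kappa_0 &= \max\{\delta(g)^2a^{|g|} : g \in \LL,\ \|g\| \leq r\},\\
\kappa_k &= \max\{h_k^2\,a^{|g|} : g \in \LL+e_k,\ \|g\| \leq r\}, \qquad 1 \leq k \leq n.
\end{align*}
We shall prove that for $0 \leq k \leq n$,
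\begin{equation}\label{eq:two}
P_k \geq \kappa_kN^{-Cr}\left(\frac{2eA}{p}\right)^p, \qquad \int_{s_*}^\infty R_k \leq \kappa_kN^{Cr}2^n\left(\frac{eA}{p}\right)^p.
\end{equation}
This gives $\int_{s_*}^\infty R_k \leq N^{Cr}2^{n-p}P_k$. Since $p \geq 2n$ and $r\log N \leq 30N/M+\log N$, we can fix $M$ so that the factor is at most $1/4$ for all large $N$. Then \eqref{eq:goal} holds and the theorem follows.

\emph{The main terms.} Let $q_0$ be the even integer in $(p-r-7,p-r-5]$. We claim that
\begin{equation}\label{eq:shift}
B_q(v+g) \geq N^{-Cr}a^{|g|}B_{q_0}(v) \quad \text{if } \|v\| \leq q_0,\ \|g\| \leq r+1,\ q \in \{p-2,p\}.
\end{equation}
Write $q-\|g\| = q_0+2t$, so that $1 \leq t \leq Cr$. With $S = S_{|v|}$ and $2\beta = q_0-\|v\|$, we have
\[
\E|S|^{2\beta+2t} \geq \E|S|^{2\beta}\,(\E|S|^2)^t \geq p^{-t}\,\E|S|^{2\beta}, \qquad \Gamma(\beta+t+1) \leq p^t\,\Gamma(\beta+1).
\]
So $B_{q-\|g\|}(v) \geq p^{-3t}B_{q_0}(v)$ by \eqref{eq:pos}. Next, \eqref{eq:rec} gives $(q'+1)B_{q'+1}(u\pm e_l) \geq a_lB_{q'}(u)$ whenever $\|u\|<q'$, because the omitted terms are positive. Using this $\|g\|$ times proves \eqref{eq:shift}.

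Let $V = \{v \in \LL : \|v\| \leq q_0\}$. The polynomial $(\sum_ka_k\xi^k)^{q_0/2}$ has at most $pN$ nonzero coefficients, and their sum is $A^{q_0/2}$. By the Cauchy--Schwarz inequality and Stirling's formula,
\[
\sum_{v \in V}B_{q_0}(v) = \frac{\E|\sum_ka_k\xi^k|^{q_0}}{(q_0/2)!^2} \geq \frac{A^{q_0}}{pN\,(q_0/2)!^2} \geq N^{-Cr}\left(\frac{2eA}{p}\right)^p.
\]
Let $g$ attain the maximum defining $\kappa_k$. For $k \geq 1$, keeping only $l = o$ gives $P_k \geq h_k^2\sum_{v \in V}B_{p-2}(v+g+e_o)$. For $k = 0$, we have
\[
2P_0 \geq \sum_{v \in V}\big(\delta(v)^2B_p(v)+\delta(v+g)^2B_p(v+g)\big),
\]
where $\delta(v)^2+\delta(v+g)^2 \geq \delta(g)^2/2$ and $a^{|g|} \leq 1$. In both cases \eqref{eq:shift} yields the first part of \eqref{eq:two}.

\emph{The remainders.} Let $u \in \LL\setminus\{0\}$. One of the relations $g$ from Lemma \ref{lm:short} satisfies $\delta(u) \leq \|u\|\delta(g)$. Let $\gamma$ be equal to $|g|$ outside $I$ and to $0$ on $I$. Then $\gamma \preceq |u|$, $\|\gamma\| \leq r$ and $a^{|g|} \geq b^ra^\gamma$. Hence
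\[
\delta(u)^2 \leq \|u\|^2\kappa_0\,b^{-r}a^{-\gamma}.
\]
Similarly, for each $w \in \LL+e_k$ there is $g \in \LL+e_k$ with $\|g\| \leq r$ and $g \preceq w$ outside $I$. If $k \in I$ or $w_k \geq 1$, take $g = e_k$. Otherwise apply Lemma \ref{lm:short} to $w-e_k$, choose a summand with negative $k$-th coordinate and add $e_k$ to it. Thus $h_k^2 \leq \kappa_kb^{-r}a^{-\gamma}$ for some $\gamma \preceq |w|$ with $\|\gamma\| \leq r$.

Put $q = p$ if $k = 0$ and $q = p-1$ otherwise. The last two bounds and \eqref{eq:z} give
\[
sR_k(s) \leq 8\kappa_kb^{-r}s^{-q}\sum_{\gamma \in \Z_+^n,\ \|\gamma\| \leq r}\ \ \sum_{z:\ |z| \succeq \gamma,\ \|z\| \geq q+1}(\|z\|+As)^2a^{-\gamma}\,\Pi_z(s).
\]
There are at most $(n+1)^r$ vectors $\gamma$. Fix one and let $j = |z|-\gamma$. Each $j$ comes from at most $2^n$ vectors $z$, and $a^{-\gamma}\Pi_z(s) \leq s^{\|\gamma\|}\Pi_j(s)$ by \eqref{eq:lam1}. With $x = As/p$ and $s \geq s_*$, we have by \eqref{eq:b}
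\begin{gather*}
b^{-r}(\|z\|+As)^2 \leq N^{Cr}\max\{1,x\}^{r+2}(1+\|j\|)^2,\\
s^{\|\gamma\|-q} \leq N^{Cr}(A/p)^px^{\|\gamma\|-q}.
\end{gather*}
Lemma \ref{lm:total} with $Q = q+1-\|\gamma\|$ now shows that
\[
sR_k(s) \leq \kappa_kN^{Cr}2^n\left(\frac{eA}{p}\right)^p\cdot\begin{cases}x, & x \leq 1,\\ x^{n+2r+4-q}, & x \geq 1.\end{cases}
\]
The last exponent is at most $-1$, because $q \geq 2n+4$ and $2r<n$. Integrating against $\dd s/s = \dd x/x$ gives the second part of \eqref{eq:two}.\hfill$\square$

\section{Concluding remarks}

\subsection{Majorants}
Say that a set $\Lambda \subset \Z^d$ has the strict majorant property in $L_p$ if \eqref{eq:maj} holds for sums of characters of the $d$-dimensional torus with frequencies in $\Lambda$. Theorem 2 of \cite{GGPRY} states that if $\Lambda$ is infinite, then for infinitely many positive integers $j$ the property fails for all $p \in (2j,2j+2)$. Theorem \ref{thm:general} supplies the converse.

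\begin{corollary}
A set $\Lambda \subset \Z^d$ has the strict majorant property in $L_p$ for all sufficiently large $p$ if and only if it is finite.
\end{corollary}

The proofs also identify the extremal phases. In the range of either theorem, \eqref{eq:goal} shows that the deficit in \eqref{eq:M} is at least $\frac14\Gamma(p/2+1)^2P_0$. For positive $a_k$, it can vanish only if $\delta$ vanishes on all primitive relations, hence on $\LL$. By duality, equality in \eqref{eq:M} holds exactly when there are $x \in G$ and a unimodular $c$ such that $e^{i\theta_k} = c\chi_k(x)$ for all $k$.

\subsection{Missing range}\label{sec:missing}
Here is a version of the counterexample from \cite{Bo}. For $2 \leq j \leq N$, the binomial series and Parseval's identity give
\[
\E|1+\e\xi+\e\xi^j|^p-\E|1+\e\xi-\e\xi^j|^p = 2p\binom{p/2}{j}\e^{j+1}+O(\e^{j+2}).
\]
This is negative for small $\e>0$ when $2j-4<p<2j-2$. So in degree $N$, inequalities \eqref{eq:main} and \eqref{eq:maj} fail for every non-even $p<2N-2$. The characters $1, \xi, \xi^N$ have $D = 2N$, so the coefficient of $D$ in Theorem \ref{thm:general} cannot be lowered either. We leave open the non-even exponents between $2N-2$ and $2N+C\log N$. A natural guess is that Theorem \ref{thm:poly} holds for all $p \geq 2N-2$.

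Finally, Theorem \ref{thm:general} does not recover the ranges in \cite{JT} and \cite{Sch}, where $D = 0$ and $D \leq 4$ respectively and the thresholds do not depend on $n$. We do not know whether the threshold can always be bounded in terms of $D$ alone.

\end{document}
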